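# Orthogonal Least Squares under Arbitrarily Large Low-Rank and Gain Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing perturbation bounds for the Orthogonal Least Squares (OLS) algorithm require the perturbed sensing matrix to keep the restricted isometry property. We study perturbations that destroy it. The sensing matrix is $A=\Phi\Lambda+L$, where $\Phi$ has columns of norm at most 1, $\Lambda$ is a positive diagonal matrix and $L$ has rank at most $r$. No bound is placed on $\Lambda$ or $L$, and the decoder is given $A$ but none of its three components. We assume only that $\|\Lambda z\|_2\le\kappa\|Az\|_2$ for all $z$ with at most $C(\kappa)(K+r^2)$ nonzero entries. By running OLS on the columns of $A$ itself, we find a set of $O(r)$ columns in a number of operations polynomial in the dimensions of $A$. Started from this set, OLS recovers every $K$-sparse signal $x$ in $O_\kappa(K+r^2)$ iterations. For noisy data and almost sparse signals, it estimates $\Lambda x$ with an error bound independent of $L$. As a consequence, sparse regression with a Gaussian design having $r$ latent factors and unknown individual variances can be solved efficiently from $O((K+r^2)\log n)$ samples. The best earlier bound that we know for this model is quadratic in $K$.

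## 1 Introduction

Compressive sensing seeks to recover a signal $x\in\mathbb R^n$ from

$$y=Ax+e,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $m<n$, and $e$ is noise. The signal is assumed to be $K$-sparse, meaning that it has at most $K$ nonzero entries, or to be close to such a vector. Most guarantees rest on the restricted isometry property (RIP) of order $s$:

$$(1-\delta_s)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta_s)\|z\|_2^2\quad\text{for all $s$-sparse } z.$$

The OLS algorithm [4] adds, at each iteration, the column that makes the least squares residual smallest. Table 1 describes it with an arbitrary initial set $S$. The usual algorithm has $S=\varnothing$. For matrices with unit columns, $K$ iterations suffice in the noiseless case when $\delta_{K+1}<1/\sqrt{K+1}$ [17], and the optimal bound is determined in [13]. If $O(K)$ iterations are allowed, greedy algorithms of this kind need only a small constant isometry constant of order $O(K)$ [8, 18].

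**Table 1: The OLS algorithm with an initial set**

> **Input:** $A$, $y$, an initial set $S$, a candidate set $J$ (by default all indices), and an integer $t$.
>
> **Initialize:** $Q^0=S$.
>
> **For** $k=1,\dots,t$: choose $j\in J$ minimizing $\|P^\perp_{Q^{k-1}\cup\{j\}}y\|_2$, and put $Q^k=Q^{k-1}\cup\{j\}$.
>
> **Output:** $Q^t$ and $x^t$, where $x^k$ minimizes $\|y-Az\|_2$ over $z$ supported in $Q^k$.

In practice the sensing matrix differs from its design. Herman and Strohmer [11] analyzed this situation for Basis Pursuit. Geng, Chen and Ge [9] proved that OLS still finds the support of the best $K$-term approximation of an almost sparse signal. They require the perturbation to be small, and the matrix used for recovery to have unit columns and $\delta_{K+1}<1/\sqrt{K+1}$.

Many perturbations are structured but not small. Examples are an offset common to all columns, a few sensors with a very large response, shared interference, and unequal gains on the inputs. All of these have the form

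$$A=\Phi\Lambda+L,\qquad \|\Phi_i\|_2\le1,\quad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\ \lambda_i>0,\quad \operatorname{rank}L\le r.\tag{1.2}$$

Even for $r=1$, the normalized columns of $A$ can be arbitrarily close to parallel. The results above then say nothing. Bounds in terms of a restricted condition number become arbitrarily weak, and for general matrices there is a conditional lower bound in terms of that number [15].

We ask whether OLS can still recover $x$ when it is given $A$ but not the decomposition (1.2). It is a natural candidate, because its selections do not change when the columns are rescaled.

**Definition 1.1** Let $r,s\ge1$ be integers and $\kappa\ge1$. The matrix $A$ is *$(r,s,\kappa)$-admissible* if it has a representation (1.2) such that

$$\|\Lambda z\|_2\le\kappa\|Az\|_2\quad\text{for all $s$-sparse } z.\tag{1.3}$$

Some condition of this type is necessary. If any decoder satisfies $\|\Lambda(\hat x-x)\|_2\le\kappa\|e\|_2$ for all $s$-sparse $x$ and all $e$, then the data $y=0$ yield (1.3). On the other hand, let $P$ project onto the orthogonal complement of the range of $L$. If $P\Phi$ satisfies the RIP of order $s$, then (1.3) holds with $\kappa=(1-\delta_s)^{-1/2}$, whatever the sizes of $L$ and $\Lambda$.

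In statistics, (1.2) describes a design with $r$ latent factors. Spectral methods treat factors that are spread over many columns [3, 7]. The closest earlier work is that of Kelner, Koehler, Meka and Rohatgi [12], who allow arbitrary factors and an unknown $\Lambda$. For Gaussian designs they compute a rescaling of the columns under which the Lasso succeeds with a number of samples quadratic in $K$. They also give evidence that efficient algorithms cannot avoid this quadratic dependence in general; see also [2]. Definition 1.1 is a deterministic counterpart of their notion of a rescalable covariance. We show that the quadratic cost can be placed on the rank instead of the sparsity.

Our contributions are as follows. Here $C$ denotes absolute constants, and the algorithms are given $K$, $r$ and $\kappa$.

(i) Let $A$ be $(r,2t,\kappa)$-admissible with $t\ge C(\kappa^6K+\kappa^{12}r^2)$. We compute a set $S$ of at most $72r$ indices, using a number of operations polynomial in $m$ and $n$ and independent of the sizes of $L$ and $\Lambda$. For every $x$ and $e$, the result of $t$ iterations of OLS from $S$ satisfies

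$$\|\Lambda(x^t-x)\|_2\le3\kappa\|e\|_2+C\kappa^3\min_{|T|\le K}\frac{\|(\Lambda x)_{T^c}\|_1}{\sqrt K}$$

(Theorems 3.1 and 3.2). Under the same assumptions we obtain exact support recovery for sparse signals with sufficiently large entries. We also allow a further small unknown perturbation, as in [9].

(ii) For exactly $K$-sparse signals, the same construction followed by weighted Basis Pursuit needs admissibility only of order $C\kappa^6(K+r+\min\{K,r\}^2)$ (Theorem 3.7).

(iii) For Gaussian designs with $r$ latent factors, $m\ge C(K+r^2)\log n$ samples give prediction error $C\sigma^2(K+r^2)(\log n)/m$ with high probability (Theorem 3.8). For $r\le\sqrt K$ this is the usual rate of exhaustive subset selection.

Section 4 shows that the initial set cannot be omitted, and explains the computational obstacle to lowering the exponent of $r$. Our constants are very large and have not been optimized.

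## 2 Notation and Preliminaries

Let $\Omega=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm, $'$ for the transpose, and $\mathbf 1_j$ for the $j$-th coordinate vector. For $Q\subseteq\Omega$, $A_Q$ is the corresponding column submatrix, $P_Q$ is the orthogonal projection onto its span, and $P_Q^\perp=I-P_Q$. Put

$$\rho_i(Q)=\|P_Q^\perp A_i\|.$$

This distance does not increase when $Q$ grows. If $A$ is $(r,s,\kappa)$-admissible, then any $s$ columns are independent and

$$\rho_i(Q)\ge\lambda_i/\kappa\qquad(i\notin Q,\ |Q|<s).\tag{2.1}$$

For a run of OLS, with ties broken arbitrarily, let $v^k=P^\perp_{Q^k}y$ and $\Delta_k=\|v^k\|^2-\|v^{k+1}\|^2$. Adding an index $j$ with $\rho_j(Q^k)>0$ lowers the squared residual by $\langle A_j,v^k\rangle^2/\rho_j(Q^k)^2$ (see [9, Lemma 2.6]). Hence

$$|\langle A_j,v^k\rangle|\le\rho_j(S)\sqrt{\Delta_k}\qquad(j\in J).\tag{2.2}$$

The first two lemmas hold for every matrix. The first is a version of a standard estimate for greedy algorithms [1].

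**Lemma 2.1** *Let $y=Ac+e$, where $\operatorname{supp}c\subseteq J\cup S$ and $\|e\|\le\varepsilon$. Put $N_k=\sum_{j\notin Q^k}\rho_j(S)|c_j|$. If $\|v^k\|>2\varepsilon$, then $\|v^k\|\le2N_k$. If also $v^{k+1}\ne0$, then*

$$\frac1{\|v^{k+1}\|^2}-\frac1{\|v^k\|^2}\ge\frac1{4N_k^2}.\tag{2.3}$$

*In particular, $\|v^t\|\le2\max\{\varepsilon,N_0/\sqrt t\}$ for all $t\ge1$.*

**Proof** The residual $v^k$ is orthogonal to the columns in $Q^k$, so (2.2) gives

$$\|v^k\|^2=\langle v^k,y\rangle\le N_k\sqrt{\Delta_k}+\varepsilon\|v^k\|.$$

If $\|v^k\|>2\varepsilon$, then $\|v^k\|^2\le2N_k\sqrt{\Delta_k}$. The first claim follows because $\Delta_k\le\|v^k\|^2$. The second follows because the left side of (2.3) is at least $\Delta_k/\|v^k\|^4$. If $\|v^t\|>2\varepsilon$, summing (2.3) over $k<t$ and using $N_k\le N_0$ gives the last claim. ∎

The next lemma shows that OLS reaches the noise level after a number of steps that does not depend on the size of the signal. Splitting the run into scales is in the spirit of Zhang [18]. We need a version with unequal weights and no upper isometry bound.

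**Lemma 2.2** *In the setting of Lemma 2.1, let $T=\operatorname{supp}c\setminus S$ and let $w_j>0$ for $j\in T$. Suppose that $t\ge252\sum_{j\in T}w_j$ and*

$$\sum_{j\in T\setminus Q^k}\frac{\rho_j(S)^2c_j^2}{w_j}\le\|P^\perp_{Q^k}Ac\|^2\qquad(0\le k\le t).\tag{2.4}$$

*Then $\|v^t\|\le2\varepsilon$.*

**Proof** Otherwise $\|v^k\|>2\varepsilon$ for all $k\le t$. The sets

$$I_\ell=\{0\le k\le t:\ 2^{\ell-1}<\|v^k\|\le2^\ell\},\qquad\ell\in\mathbb Z,$$

are intervals that partition $\{0,\dots,t\}$. For nonempty $I_\ell$, let $k(\ell)$ be its first element and put $M_\ell=2^{-\ell}N_{k(\ell)}$. Summing (2.3) within $I_\ell$ gives $|I_\ell|-1\le12M_\ell^2$. Moreover $2^{\ell-1}<\|v^{k(\ell)}\|\le2N_{k(\ell)}$, so $1\le16M_\ell^2$. Therefore

$$t+1\le28\sum_\ell M_\ell^2.\tag{2.5}$$

For $j\in T$, let $\ell(j)$ be the smallest $\ell$ with $I_\ell\ne\varnothing$ and $j\notin Q^{k(\ell)}$. It exists because $j\notin Q^0$. Put $W_\ell=\sum_{\ell(j)=\ell}w_j$. Since $\|P^\perp_{Q^k}Ac\|\le\|v^k\|+\varepsilon\le\frac32\|v^k\|$, the Cauchy–Schwarz inequality and (2.4) give

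$$\sum_{\ell(j)=\ell}\rho_j(S)|c_j|\le\tfrac32\,2^\ell\sqrt{W_\ell}.$$

Every $j\in T\setminus Q^{k(\ell)}$ has $\ell(j)\le\ell$. Hence

$$M_\ell\le\tfrac32\sum_{i\ge0}2^{-i}\sqrt{W_{\ell-i}}.$$

Young's convolution inequality yields $\sum_\ell M_\ell^2\le9\sum_{j\in T}w_j$. By (2.5), $t+1\le252\sum_{j\in T}w_j\le t$, a contradiction. ∎

In the rest of this section, $A$ is $(r,s,\kappa)$-admissible with $s\ge8r$. The next lemma is the only place where the rank of $L$ is used directly.

**Lemma 2.3** *Let $|Q|=8r$, and let $\theta>0$ and $d_j>0$ satisfy $\lambda_j\le\theta d_j$ for $j\in Q$. For at least $4r$ indices $i\in Q$ there is a vector $c$ supported in $Q\setminus\{i\}$ with*

$$\|A_i-Ac\|\le4\theta d_i,\qquad\sum_jd_j|c_j|\le\sqrt{8r}\,d_i.$$

*In particular, $\rho_i(Q\setminus\{i\})\le4\lambda_i$ for at least half of the indices $i\in Q$.*

**Proof** Let $D=\operatorname{diag}(d_j)_{j\in Q}$, and let $\Pi$ be the orthogonal projection of $\mathbb R^Q$ onto the kernel of $L_QD^{-1}$. Since $\operatorname{tr}(I-\Pi)\le r$, at most $2r$ indices have $\Pi_{ii}<1/2$.

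The columns of $\Psi=(\Phi\Lambda)_QD^{-1}$ have norm at most $\theta$, so $\|\Psi\Pi\|_F^2\le8r\theta^2$. Thus at most $2r$ indices have $\|\Psi\Pi\mathbf 1_i\|>2\theta$.

For any other index $i$, put $z=\Pi\mathbf 1_i/\Pi_{ii}$. Then $z_i=1$ and $\|z\|^2=1/\Pi_{ii}\le2$, so $\sum_{j\ne i}|z_j|\le\sqrt{8r}$. Also

$$\|A_QD^{-1}z\|=\|\Psi z\|\le4\theta.$$

Take $c_j=-d_iz_j/d_j$ for $j\in Q\setminus\{i\}$. The last claim is the case $d_j=\lambda_j$, $\theta=1$. ∎

We next use the exchange argument behind strong rank-revealing factorizations [10].

**Lemma 2.4** *Given numbers $d_i\ge\lambda_i/\kappa$ for $i\in\Omega$, one can compute, with polynomially many operations, a set $S=\operatorname{Vol}(d)$ of $8r$ indices such that $\rho_i(S)\le8\kappa d_i$ for all $i$.*

**Proof** For $|S|=8r$, let $V(S)=\det(A_S'A_S)^{1/2}/\prod_{j\in S}d_j$. Build $S$ by repeatedly adding an index that maximizes $\rho_i(S)/d_i$. This greedy choice attains at least $1/(8r)!$ of the maximum of $V$ [5]. Then exchange one index at a time, as long as some exchange more than doubles $V$. There are at most $\log_2((8r)!)$ exchanges.

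For the final set, Lemma 2.3 provides $j\in S$ with $\rho_j(S\setminus\{j\})\le4\lambda_j\le4\kappa d_j$. Exchanging $j$ for any $i\notin S$ multiplies $V$ by at most 2. Hence

$$\frac{\rho_i(S)}{d_i}\le\frac{\rho_i(S\setminus\{j\})}{d_i}\le\frac{2\rho_j(S\setminus\{j\})}{d_j}\le8\kappa.\qquad∎$$

The last lemma is Maurey's sampling argument, carried out modulo the columns in $S$. See [14] for a similar use of that argument.

**Lemma 2.5** *Let $|S|<s$, $R\subseteq\Omega\setminus S$, $z\in\mathbb R^n$ and $a=\sum_{j\in R}\rho_j(S)|z_j|$. For each integer $k\ge1$ there is a random vector $\tilde z$ with mean $z$ and at most $k$ nonzero entries in $R$, such that*

$$\mathbb E\|A(\tilde z-z)\|^2\le\frac{a^2}{k},\qquad\mathbb E\|\Lambda(\tilde z-z)\|^2\le\frac{\kappa^2a^2}{k}.$$

**Proof** We may assume $a>0$. For $j\in R$, let $f_j$ be the vector supported in $S\cup\{j\}$ whose $j$-th entry is 1 and which satisfies $Af_j=P_S^\perp A_j$. Then $\|Af_j\|=\rho_j(S)$, and $\|\Lambda f_j\|\le\kappa\rho_j(S)$ by (1.3).

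Let $g$ equal $a\operatorname{sgn}(z_j)f_j/\rho_j(S)$ with probability $\rho_j(S)|z_j|/a$. Then $\|Ag\|=a$, $\|\Lambda g\|\le\kappa a$, and $\mathbb Eg$ agrees with $z$ on $R$. Let $\tilde z$ be $z-\mathbb Eg$ plus the average of $k$ independent copies of $g$. ∎

## 3 Main Results

Put $b=2^{10}\kappa^3$ and fix an integer $t$. For $i\notin S$, let $\tau_i(S)$ be the residual norm after $t$ iterations of OLS with target $A_i$, initial set $S$ and candidates $\Omega\setminus\{i\}$. It measures how well one column can be imitated by the others.

Table 2 constructs the initial set from $A$ alone, so the construction is carried out once for all signals. Stage I estimates the gains by weights $d_i$. The idea of lowering the weight of a column that other columns imitate comes from [12]. The new point is that all but $O(r)$ weights become correct up to a factor depending only on $\kappa$, and that $\lceil\log_2n\rceil$ rounds suffice however wrong the first weights are. Stage II deals with the exceptions.

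**Table 2: Construction of the initial set**

> **Input:** $A$, $r$, $\kappa$, $t$. **Initialize:** $d_i=\|A_i\|$ for all $i$.
>
> **Stage I.** Repeat $\lceil\log_2n\rceil$ times:
>
> 1. Put $S=\operatorname{Vol}(d)$.
> 2. Put $F=\{i\notin S:\ \tau_i(S)<d_i/(128\kappa^2)\}$.
> 3. For each $i\notin S$, replace $d_i$ by $\min\{d_i,\tau_i(S)\}$.
> 4. Divide $F$ into groups of $8r$ indices, with fewer than $8r$ left over. For each group $Q$ and each $i\in Q$, replace $d_i$ by $\min\{d_i,\rho_i(Q\setminus\{i\})\}$.
>
> **Stage II.** Put $S=\operatorname{Vol}(d)$. While some $i\notin S$ has $\tau_i(S)<\rho_i(S)/b$, add one such $i$ to $S$.
>
> **Output:** $S$.

**Theorem 3.1** *Let $t\ge128b^2r$ and let $A$ be $(r,2t,\kappa)$-admissible. The procedure in Table 2 stops after a number of arithmetic operations and comparisons bounded by a polynomial in $m$ and $n$. There is a set $H$ with $|H|\le64r$ and $|S\cup H|\le72r$ such that the numbers $\rho_i=\rho_i(S)$ satisfy*

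$$\rho_i\le(b/\kappa)\lambda_i\qquad(i\notin H),\tag{3.1}$$

*and, for every $z\in\mathbb R^n$,*

$$\max_i\rho_i|z_i|\le2b\max\Big\{\|Az\|,\ \frac1{\sqrt t}\sum_j\rho_j|z_j|\Big\}.\tag{3.2}$$

**Proof** Every value taken by $d_i$ is the distance from $A_i$ to the span of at most $t+8r<2t$ other columns. By (2.1), $d_i\ge\lambda_i/\kappa$ throughout, so Lemma 2.4 always applies. Put

$$G_1=128\kappa,\qquad G_2=2^{11}\kappa^2,$$

and call $i$ *heavy* if $d_i>G_1\lambda_i$. Weights never increase, so no index becomes heavy.

Consider one round of Stage I. Let $d$ denote the weights at its start and $h$ the number of heavy indices. For $G\in\{G_1,G_2\}$, we claim that the set

$$X_G=\{i\notin S:\ d_i\ge G\lambda_i,\ \tau_i(S)>8d_i/G\}$$

has fewer than $8r$ elements. Otherwise, apply Lemma 2.3 with $\theta=1/G$ to $8r$ of them. Together with Lemma 2.4, it gives $i\in X_G$ and a vector $c$ with $c_i=0$ and

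$$\|A_i-Ac\|\le\frac{4d_i}{G},\qquad\sum_j\rho_j(S)|c_j|\le8\kappa\sqrt{8r}\,d_i.$$

Since $t\ge2^{27}\kappa^6r$, we have $8\kappa\sqrt{8r/t}\le4/G_2\le4/G$. Lemma 2.1 now gives $\tau_i(S)\le8d_i/G$, contrary to $i\in X_G$. This proves the claim.

Let $i$ be a heavy index outside $S\cup X_{G_1}\cup X_{G_2}$. There are two cases.

- If $d_i<G_2\lambda_i$, then $\tau_i(S)\le8d_i/G_1<G_1\lambda_i$. So $i$ is not heavy after step 3.
- If $d_i\ge G_2\lambda_i$, then $\tau_i(S)\le d_i/(256\kappa^2)$. So $i\in F$.

Every $i\in F$ is heavy at the start of the round, because $\lambda_i/\kappa\le\tau_i(S)<d_i/(128\kappa^2)$. Thus $|F|\le h$. By Lemma 2.3, at least half of each group has weight at most $4\lambda_i$ after step 4. Each of $S$, $X_{G_1}$, $X_{G_2}$ and the leftover part of $F$ has at most $8r$ elements. Therefore at most

$$h/2+32r$$

heavy indices remain after the round. After all rounds, the set $H$ of heavy indices has $|H|\le64r+(n-64r)2^{-\lceil\log_2n\rceil}<64r+1$.

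At the start of Stage II, Lemma 2.4 gives $\rho_i(S)\le8\kappa G_1\lambda_i=(b/\kappa)\lambda_i$ for $i\notin H$. This remains true as $S$ grows, which proves (3.1).

As long as $|S|\le72r$, (2.1) shows that an index added in Stage II satisfies $\rho_i(S)>b\tau_i(S)\ge(b/\kappa)\lambda_i$. Hence it lies in $H$. By induction, only indices of $H$ are added, and $|S\cup H|\le72r$.

The procedure therefore uses at most $n(\lceil\log_2n\rceil+64r+1)$ runs of OLS, each of $t\le m$ iterations. The remaining work consists of $\lceil\log_2n\rceil+1$ applications of Lemma 2.4 and the least squares problems in step 4. All comparisons can be made between squared quantities. This proves the operation count.

Finally, (3.2) needs proof only for $i\notin S$ with $z_i\ne0$. Write $A_i=Ac+Az/z_i$ with $c=\mathbf 1_i-z/z_i$. The stopping condition and Lemma 2.1 give

$$\frac{\rho_i}{b}\le\tau_i(S)\le\frac2{|z_i|}\max\Big\{\|Az\|,\ \frac1{\sqrt t}\sum_j\rho_j|z_j|\Big\}.\qquad∎$$

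The set $H$ appears only in the analysis, and the procedure need not identify it. We can now prove the main theorem.

**Theorem 3.2** *Let $K\ge1$, and let $A$ be $(r,2t,\kappa)$-admissible with*

$$t\ge2^{10}b^2K+2^{26}b^4r^2.\tag{3.3}$$

*Let $S$ be the output of Table 2. For any $x\in\mathbb R^n$ and $e\in\mathbb R^m$, let $x^t$ be the result of $t$ iterations of OLS on $y=Ax+e$ with initial set $S$. Then, for every $T$ with $|T|\le K$,*

$$\max\big\{\|\Lambda(x^t-x)\|,\ \kappa\|A(x^t-x)\|\big\}\le3\kappa\max_{|Q|\le2t}\|P_Qe\|+6b\,\frac{\|(\Lambda x)_{T^c}\|_1}{\sqrt K}.\tag{3.4}$$

*In particular, $x^t=x$ if $x$ is $K$-sparse and $e=0$.*

**Proof** We first establish the inequality needed in Lemma 2.2. Let $z$ be $2t$-sparse and put $\mu=\max_i\rho_i|z_i|$. By (3.1) and (1.3),

$$\sum_{j\notin H}\rho_j^2z_j^2\le b^2\|Az\|^2.\tag{3.5}$$

Hence $\sum_j\rho_j|z_j|\le b\sqrt{2t}\,\|Az\|+64r\mu$. Since $\sqrt t\ge256br$, inequality (3.2) gives $\mu\le2\sqrt2\,b^2\|Az\|+\mu/2$. Thus

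$$\mu^2\le32b^4\|Az\|^2.\tag{3.6}$$

Put $w_j=2b^2$ for $j\notin H$ and $w_j=2^{12}b^4r$ for $j\in H$. Combining (3.5), (3.6) and $|H|\le64r$, we obtain

$$\sum_j\frac{\rho_j^2z_j^2}{w_j}\le\|Az\|^2\quad\text{for all $2t$-sparse } z.\tag{3.7}$$

Next we replace $x$ by a sparse vector. Put

$$\eta=\max_{|Q|\le2t}\|P_Qe\|,\qquad\zeta=\frac{\|(\Lambda x)_{T^c}\|_1}{\sqrt K}.$$

Apply Lemma 2.5 to $x$ with $R=\Omega\setminus(T\cup S\cup H)$ and $k=K$. By (3.1), $a\le(b/\kappa)\sqrt K\,\zeta$. Some realization $\tilde x$ therefore has at most $2K$ nonzero entries outside $S\cup H$ and satisfies

$$\kappa^2\|A(\tilde x-x)\|^2+\|\Lambda(\tilde x-x)\|^2\le2b^2\zeta^2.\tag{3.8}$$

Let $U=Q^t\cup\operatorname{supp}\tilde x$, so that $|U|\le t+2K+72r\le2t$. Put $\tilde y=P_Uy$. Then

$$\|\tilde y-A\tilde x\|\le\varepsilon:=\eta+\sqrt2\,b\zeta/\kappa.$$

For $Q\subseteq U$ we have $\|P_Q^\perp y\|^2=\|P_Q^\perp\tilde y\|^2+\|P_U^\perp y\|^2$. Consequently $Q^0,\dots,Q^t$ is also a run of OLS on $\tilde y$ with candidate set $U$, and it has the same least squares solutions.

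We apply Lemma 2.2 to this run with $c=\tilde x$. For each $k\le t$ we can write $P^\perp_{Q^k}A\tilde x=Az$, where $z$ is supported in $U$ and agrees with $\tilde x$ outside $Q^k$. Thus (3.7) implies (2.4). Moreover, by (3.3),

$$252\sum_{j\in\operatorname{supp}\tilde x\setminus S}w_j\le252\,(4b^2K+2^{18}b^4r^2)\le t.$$

Lemma 2.2 gives $\|\tilde y-Ax^t\|\le2\varepsilon$, and hence $\|A(x^t-\tilde x)\|\le3\varepsilon$. Since $x^t-\tilde x$ is supported in $U$, (1.3) gives $\|\Lambda(x^t-\tilde x)\|\le3\kappa\varepsilon$. By (3.8), both quantities in (3.4) are at most $3\kappa\eta+4\sqrt2\,b\zeta$. ∎

**Remark 3.3** The small entries of $x$ contribute to the data through $L$, and this contribution may be arbitrarily large. It does not appear in (3.4).

The term $r^2$ in (3.3) comes entirely from the set $H$, on which we have only the entrywise bound (3.6). If $\Lambda$ is known, one may take $S=\operatorname{Vol}(\lambda)$ and $H=\varnothing$. The same proof then needs only $t\ge2^{10}b^2K+8r$.

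The next corollary is the counterpart of [9, Theorem 3.1]. It uses the same stopping rule, followed by a test that removes superfluous indices without knowledge of $\Lambda$.

**Corollary 3.4** *Under the assumptions of Theorem 3.2, let $x$ have support $T$ with $|T|\le K$, let $\|e\|\le\eta$, and suppose that*

$$\min_{i\in T}\lambda_i|x_i|>3\kappa\eta.$$

*Then OLS with initial set $S$ and stopping rule $\|v^k\|\le\eta$ stops at some $k\le t$, and*

$$T=\{i\in Q^k:\ |x_i^k|\,\rho_i(Q^k\setminus\{i\})>\eta\}.$$

**Proof** By (3.4), a run of $t$ iterations has $T\subseteq Q^t$, and so $\|v^t\|\le\eta$. At the stopping time, $\|A(x^k-x)\|\le2\eta$. By (1.3), this forces $T\subseteq Q^k$.

It follows that $A(x^k-x)=P_{Q^k}e$. Hence $|x_i^k-x_i|\,\rho_i(Q^k\setminus\{i\})\le\eta$ for every $i\in Q^k$. For $i\in T$, (2.1) gives $|x_i|\,\rho_i(Q^k\setminus\{i\})>3\eta$. These two inequalities prove the formula. ∎

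We turn to the general perturbations of [9, 11], in which the matrix that produces the data differs from the matrix given to the decoder. Let $\|E\|_2^{(K)}$ be the largest spectral norm of a $K$-column submatrix of $E$.

**Corollary 3.5** *Under the assumptions of Theorem 3.2, suppose that OLS uses $A$ while*

$$y=\big((\Phi+E)\Lambda+L\big)x+e,\qquad\|E\|_2^{(K)}\le\epsilon.$$

*Let $u=\Lambda x\ne0$, let $T$ index its $K$ largest entries in magnitude, and put*

$$\beta=\frac{\|u_{T^c}\|}{\|u_T\|},\qquad\gamma=\frac{\|u_{T^c}\|_1}{\sqrt K\|u_T\|}.$$

*Then*

$$\|\Lambda x^t-u\|\le3\kappa\|e\|+\big(3\kappa\epsilon(1+\beta+\gamma)+6b\gamma\big)\|u_T\|.$$

**Proof** By [16, Proposition 3.5], $\|Ez\|\le\epsilon(\|z\|+\|z\|_1/\sqrt K)$ for all $z$. Applying this to the part of $u$ outside $T$ gives $\|Eu\|\le\epsilon(1+\beta+\gamma)\|u_T\|$. Now use (3.4) with noise $e+Eu$. ∎

**Remark 3.6** Theorem 3.2 also applies when the large term $L$ is itself a modeling error. Suppose that $y=\Phi x+e$, while the decoder has $A=\Phi+L$, which satisfies the assumptions of the theorem with $\Lambda=I$. For any $g$ such that $x-g$ is $K$-sparse, write $y=A(x-g)+\Phi g-L(x-g)+e$. Then

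$$\|x^t-x\|\le\|g\|+3\kappa\big(\|e\|+\|\Phi g\|+\|L(x-g)\|\big).$$

For example, let all columns of $L$ be equal and let $x$ be $k$-sparse with $k<K$. Spread the sum of the entries of $x$ evenly over $K-k$ coordinates to obtain $g$. Then $L(x-g)=0$ and $\|g\|\le\sqrt{k/(K-k)}\,\|x\|$, however large $L$ is.

When $r>K$ and the signal is exactly sparse, Theorem 3.1 gives a better order in combination with Basis Pursuit.

**Theorem 3.7** *Let $A$ be $(r,2t,\kappa)$-admissible, where*

$$t\ge128b^2r,\qquad\sqrt t\ge4b\big(\sqrt K+128\min\{K,r\}\big).$$

*Let $S$ be the output of Table 2 and put $\|z\|_\rho=\sum_j\rho_j(S)|z_j|$. If $x$ is $K$-sparse and $\|e\|\le\eta$, then every minimizer $\hat x$ of $\|z\|_\rho$ subject to $\|y-Az\|\le\eta$ satisfies $\|\Lambda(\hat x-x)\|\le3\kappa\eta$.*

**Proof** Put $z=\hat x-x$ and $T=\operatorname{supp}x$. Apply Lemma 2.5 with $R=\Omega\setminus S$ and $k=t$. The vector $\tilde z$ is $2t$-sparse and has mean $z$, so

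$$\|\Lambda z\|^2\le\mathbb E\|\Lambda\tilde z\|^2\le\kappa^2\,\mathbb E\|A\tilde z\|^2\le\kappa^2\big(\|Az\|^2+\|z\|_\rho^2/t\big).\tag{3.9}$$

Let $\nu=\|Az\|+\|z\|_\rho/\sqrt t$. We use (3.1) and (3.9) on $T\setminus H$, and (3.2) on $T\cap H$. Since $|T\cap H|\le64\min\{K,r\}$, this gives

$$\sum_{j\in T}\rho_j|z_j|\le b\big(\sqrt K+128\min\{K,r\}\big)\nu\le\frac{\sqrt t}{4}\,\nu.$$

The minimality of $\hat x$ implies $\|z\|_\rho\le2\sum_{j\in T}\rho_j|z_j|$. Hence $\|z\|_\rho\le\sqrt t\,\|Az\|$. As $\|Az\|\le2\eta$, inequality (3.9) gives $\|\Lambda z\|\le\sqrt8\,\kappa\eta$. ∎

Finally, we apply Theorem 3.2 to the latent factor model studied in [12].

**Theorem 3.8** *There is an absolute constant $C$ with the following property. Let $X\in\mathbb R^{m\times n}$ have independent $N(0,\Sigma)$ rows, where $\Sigma=\Lambda^2+VV'$, $\Lambda$ is positive diagonal and $V\in\mathbb R^{n\times r}$. Let $y=Xx+\xi$, where $x$ is $K$-sparse and $\xi\sim N(0,\sigma^2I)$ is independent of $X$. Suppose that*

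$$C(K+r^2)\log n\le m<n.$$

*Run Table 2 and then OLS on $(X,y)$, with $\kappa=4$ and the smallest $t$ allowed by (3.3). With probability at least $1-1/n$,*

$$(x^t-x)'\Sigma(x^t-x)\le C\sigma^2\,\frac{(K+r^2)\log n}{m}.$$

**Proof** Write $X=G\Lambda+ZV'$, where $G$ and $Z$ are independent standard Gaussian matrices. Let $P$ project onto the orthogonal complement of the $r$ columns of $Z$. Put $s=2t$ and $u=\sqrt{6s\log n}$.

For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie between $\sqrt p-\sqrt q-u$ and $\sqrt p+\sqrt q+u$, except with probability $2e^{-u^2/2}$ [6]. For each $Q$ with $|Q|=s$, apply this to $G_Q$, to $PG_Q$ within the range of $P$, to $X_Q\Sigma_{QQ}^{-1/2}$, and to the coordinates of $\xi$ in the span of $X_Q$. The total failure probability is at most $8n^se^{-u^2/2}\le1/n$.

If $C$ is large enough, we obtain, for all $i$, all $s$-sparse $z$ and all $|Q|\le s$,

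$$\|G_i\|\le2\sqrt m,\qquad\|PGz\|\ge\tfrac12\sqrt m\,\|z\|,$$

$$\|Xz\|^2\ge\tfrac m4\,z'\Sigma z,\qquad\|P_Q\xi\|\le\sigma(\sqrt s+1+u).$$

Since $PX=PG\Lambda$, the first two bounds show that $X/(2\sqrt m)$ is $(r,s,4)$-admissible. Multiplying $X$ and $y$ by a common scalar changes neither procedure. Theorem 3.2 therefore gives

$$\|X(x^t-x)\|\le3\sigma(\sqrt s+1+u).$$

The vector $x^t-x$ is $s$-sparse, so the third bound completes the proof. ∎

## 4 Two Examples

In place of simulations, we give two examples that locate the limits of the results.

**Example 4.1 (The initial set is needed).** Let $\Phi_0\in\mathbb R^{p\times n}$, with $p\ge2$ and $n\ge p+2$, have unit columns, any $p$ of which are independent. Form $A$ by appending the row $(M,M,0,\dots,0)$. Then $A$ has the form (1.2) with $r=1$ and $\Lambda=I$, and $\|Az\|\ge\|\Phi_0z\|$. If $\Phi_0$ satisfies the RIP of order $s$, then $A$ is $(1,s,(1-\delta_s)^{-1/2})$-admissible for every $M$.

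Take $x=\mathbf 1_1-\mathbf 1_2$ and $e=0$. For $Q\subseteq\{3,\dots,n\}$ with $|Q|\le p-2$, the residual $P_Q^\perp y$ is nonzero, has last entry 0 and does not depend on $M$. Columns $3,\dots,n$ of $\Phi_0$ span $\mathbb R^p$, so one of these indices lowers the squared residual by a positive amount independent of $M$. Index 1 or 2 lowers it by at most $4/M^2$.

There are only finitely many sets $Q$. Hence, for large $M$, OLS with the empty initial set begins with $p-1$ wrong selections, although $K=2$ and $r=1$.

**Example 4.2 (The exponent of $r$).** The following reduction is due to [12]; we restate it in our terms. Let $g$ be a unit vector with $k$ entries equal to $\pm1/\sqrt k$, and put $\theta^2=1/(1024k)$. Consider the problem of deciding whether the rows of $X$ have law $N(0,I)$ or $N(0,\Sigma)$, where

$$\Sigma=I-(1-\theta^2)gg'$$

and $g$ is unknown. The matrix $\Sigma$ is the sum of a positive diagonal matrix and a positive semidefinite matrix of rank $k-1$. The diagonal part equals $\theta^2$ on $\operatorname{supp}g$ and 1 elsewhere.

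Suppose that, for $\kappa=4$ and some $0<\alpha<1$, an efficient algorithm achieved (3.4) with $t=O(K+r^{2-\alpha})$ and an $O(t)$-sparse output. Take $K=r=k$, let $m$ be a large multiple of $k^{2-\alpha}\log n$, and regress each column of $X$ on the others. The estimates in the proof of Theorem 3.8 give the following with high probability.

- Under the first law, every $O(t)$-sparse fit has residual at least $\sqrt m/2$.
- Under the second law, each column in $\operatorname{supp}g$ is a combination of $k-1$ others, up to an error of norm at most $2\theta\sqrt{km}$. By (3.4), the algorithm finds a fit with residual at most $8\theta\sqrt{km}=\sqrt m/4$.

The two laws could thus be distinguished efficiently from $O(k^{2-\alpha}\log n)$ samples. This is sparse principal component analysis with a near-critical negative spike, for which [12] gives low-degree evidence that about $k^2$ samples are required. The example is therefore evidence, and not an unconditional proof, that the exponent 2 in (3.3) cannot be lowered.
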